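\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BA}{\mathcal{A}_{\mathrm{BA}}}
\newcommand{\CH}{\mathcal{A}_{\mathrm{CH}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Real}{Re}

\title{Exactly How Many Repeated Comparisons Does Ranking under Heterogeneity Need, and from How Many Users?}
\author{Claude}
\date{Autonomous unpublished manuscript}

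\begin{document}
\maketitle

\begin{abstract}
We consider ranking models by average utility when each user-task context has its own Bradley--Terry preferences. For fixed inverse temperature $\beta$, \citet{AS} proved that a utility gap $\eps$ calls for $\Theta(\log(1/\eps))$ repeated comparisons per context. Their upper and lower constants differ by a factor exponential in $\beta$. We determine this repetition budget exactly for two models, and for any fixed number of models outside narrow windows of $\eps$. It equals
\[
\frac{\log(1/\eps)-\log\log(1/\eps)}{\log\coth(\beta/4)}+O_\beta(1),
\]
and we also find its order uniformly in $\beta$ and $\eps$. We then show that the minimum budget requires $\eps^{-\alpha_*+o(1)}$ contexts, for an explicit $\alpha_*>2$. Finally, for every $\alpha\ge2$, we determine the budget needed with about $\eps^{-\alpha}$ contexts, up to an additive $O(\log\log(1/\eps))$. The algorithm attaining this trade-off reads a bounded expected number of comparisons per context.
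\end{abstract}

\section{Introduction}

A leaderboard built from pairwise votes pools users who disagree. If its goal is to order models by average utility, win rates are not enough, because a win probability is a nonlinear function of a utility difference. \citet{GHY} showed that one comparison per user can leave the best alternative unidentified, however many users vote.

\citet{AS} studied the remedy of repeating a comparison $d$ times in each of $n$ sampled user-task contexts. Their main theorem says that the least $d$ that resolves a gap $\eps$ is $d^\star=\Theta(\log(1/\eps))$, with constants depending on the Bradley--Terry inverse temperature $\beta$. Write $L=\log(1/\eps)$ and $g=\log\coth(\beta/4)$. Tracking the constants in their proofs gives
\begin{equation}\label{eq:old}
(1-o(1))\,\frac{L}{g}\ \le\ d^\star\ \le\ (1+o(1))\,\frac{L}{\log(1+e^{-\beta})},
\end{equation}
where the lower bound is for two models. For large $\beta$ the two sides are about $e^{\beta/2}L/2$ and $e^\beta L$. They also refer to different resources. The lower bound allows unlimited contexts, while the upper bound uses only $O(\eps^{-2})$ of them. This leads to our question:

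\medskip
\textit{What is the exact repetition budget, and how does it change when contexts are limited too?}
\medskip

The two resources interact for the following reason. The mean of a statistic of $d$ comparisons is a polynomial of degree at most $d$ in the win probability. The bias depends on this polynomial on a real interval. The variance turns out to depend on its size in the whole complex plane. Polynomials with the least bias are exponentially large away from the interval, and only additional contexts can average out the resulting noise.

\paragraph{Our Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{The Exact Repetition Budget.} Let $E_d$ be the best error in approximating the utility difference by a degree-$d$ polynomial in the win probability. For two models, $d^\star=\min\{d:E_d<\eps\}$. For $M\le1/(2\eps)$ models the same holds up to a factor $1+O(M\eps)$ in $\eps$. We evaluate $E_d$ and obtain $d^\star=(L-\log L)/g+O_\beta(1)$, together with the order of $d^\star$ with absolute constants (Theorem~\ref{thm:exact}).
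\item \textbf{The Trade-off between Repetitions and Contexts.} With order $M\eps^{-\alpha}\log(M/\delta)$ contexts, where $\alpha\ge2$ and $\delta$ is the failure probability, the budget is $c_\beta(\alpha)L+O(\log L)$ (Theorem~\ref{thm:frontier}). The constant is the value of a convex extremal problem. It decreases strictly until
\[
\alpha_*=\frac{2\log(2\coth(\beta/2))}{\log\coth(\beta/4)}>2,
\]
and equals $1/g$ afterwards. Below $\alpha_*$ we have no closed form, but an elementary formula gives it within a factor $2$, and within $1+O(\alpha^{-2})$ uniformly in $\beta$. At $\alpha=2$, neither side of \eqref{eq:old} is the right answer.
\item \textbf{The Price of the Minimum Budget.} Away from the values of $\eps$ at which $d^\star$ jumps, exactly $d^\star$ repetitions need $\Theta((\eps L)^{-\alpha_*})$ contexts (Theorem~\ref{thm:price}).
\end{itemize}

\section{Problem Setup}

\paragraph{Data model.} We use the model of \citet{AS}. There are $M\ge2$ models. A context consists of a random user $i$, from a population that may be arbitrarily large, and a random task $t$ of that user. It assigns a utility $u_i(t,m)\in[0,1]$ to each model $m$. Let $\bar u(m)$ be the mean over contexts, and let $\Delta=\min_{m\ne m'}|\bar u(m)-\bar u(m')|$.

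A dataset with parameters $(n,d)$ has $n$ independent records. Each contains a context, a pair $\{m,m'\}$ drawn independently from a distribution $\cC$, and $d$ conditionally independent comparisons of that pair. Model $m$ wins each with probability $\sigma(\beta(u_i(t,m)-u_i(t,m')))$, where $\sigma(y)=1/(1+e^{-y})$. The algorithm knows $\beta$ and sees the names of users and tasks.

\paragraph{Repetition Budget with Limited Contexts.} Throughout, $\eps\in(0,1)$ and $\delta\in(0,1/2)$.

\begin{definition}
The pair $(n,d)$ is \emph{sufficient} if, for some $\cC$, some algorithm returns the ranking by $\bar u$ with probability at least $1-\delta$ on every instance with $\Delta\ge\eps$. Let $d^\star(\eps,\delta;n)$ be the least $d\ge1$ for which $(n,d)$ is sufficient, and let $d^\star(\eps,\delta)=\min_n d^\star(\eps,\delta;n)$.
\end{definition}

The second quantity is the optimal repetition budget of \citet{AS}. Put
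\[
\eta=0\ \text{ if }M=2,\qquad \eta=(M-1)\eps\ \text{ if }M\ge3.
\]
Instances with $\Delta\ge\eps$ exist only if $\eta\le1$, and we assume $\eta<1$.

\paragraph{Polynomials and statistics.} Write a win probability as $(1+x)/2$ and call $x$ the \emph{margin}. It lies in $J=[-a,a]$, where $a=\tanh(\beta/2)=1/\cosh g$. The corresponding utility difference is
\[
h(x)=\frac2\beta\artanh x .
\]
Let $\|\cdot\|_J$ be the maximum norm on $J$, and set
\[
E_d=\min_{\deg P\le d}\|h-P\|_J,\qquad D(\eps)=\min\{d\ge1:E_d<\eps\}.
\]
Since $h$ is odd, best approximants are odd polynomials, and $D(\eps)$ is an odd integer.

The number $W$ of wins has law $B_{d,w}(x)=\binom dw(\frac{1+x}2)^w(\frac{1-x}2)^{d-w}$. Each $P$ of degree at most $d$ has a unique expansion $P=\sum_w f_P(w)B_{d,w}$, so $f_P(W)$ is unbiased for $P(x)$. Its worst second moment is
\[
\|P\|_d^2=\max_{x\in J}\sum_{w=0}^d f_P(w)^2B_{d,w}(x).
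\]

\section{Ranking Algorithms and Analyses}

We give two algorithms and then show that both are optimal. The first minimizes repetitions. The second minimizes them subject to a limit on contexts. Complete proofs are in the appendices.

\subsection{Best-Approximation (BA) Algorithm}

The algorithm $\BA$ samples pairs uniformly and takes $d=D(\eps)$. Let $P^*$ attain $E_d$. The algorithm orders each pair by the sign of the average of $f_{P^*}(W)$ over that pair's records. Comparing every pair directly matters here, since passing through a reference model could double the bias.

\begin{proposition}\label{prop:ba}
For $d=D(\eps)$ and $F=\max_w|f_{P^*}(w)|$, the algorithm $\BA$ succeeds with
\[
n=O\!\left(M^2\Big(1+\frac{F^2}{(\eps-E_d)^2}\Big)\log\frac M\delta\right).
\]
\end{proposition}

This observation is simple, and the work lies in evaluating $D(\eps)$. Define the decreasing function
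\[
\psi(y)=\log(e/y)\quad(0<y\le1),\qquad \psi(y)=e^{1-y}/\sqrt y\quad(y\ge1).
\]

\begin{proposition}\label{prop:E}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\beta>0$ and odd $d$,
\[
\Big(1-\frac1{(gd)^2}\Big)U_d\le E_d\le U_d,\qquad U_d=\frac2\beta\int_g^\infty\frac{e^{-\tau d}}{\sinh2\tau}\dd\tau .
\]
\item For fixed $\beta$ and $\eps\to0$, $D(\eps)$ is the least odd integer exceeding
\[
\frac1g\Big(L-\log L+\log\frac{2g}{\beta\sinh2g}\Big)+o(1).
\]
\item For all $\beta,\eps>0$, $D(\eps)\asymp1+\psi(\beta\eps)/g$, with absolute constants.
\end{enumerate}
\end{proposition}

To prove (a), we write $h$ as an integral of rational functions whose best approximants are classical. Their errors oscillate almost in phase, so very little cancels in the integral.

\subsection{Corrected Harmonic (CH) Algorithm}

The statistic used by $\BA$ can have exponentially large variance. To control variance, define for $z\in\C$
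\[
Q(z)=\frac12\log\Big(1+\min_{y\in J}\frac{|z-y|^2}{1-y^2}\Big).
\]
Lemma~\ref{lem:growth} shows that $\|P\|_d$ equals $\sup_z|P(z)|e^{-dQ(z)}$ up to a factor $\sqrt{d+1}$.

Now associate with $P$ the polynomial $\omega=1-\frac\beta2(1-z^2)P'$. It equals $1$ at $z=1$, and it is small on $J$ when $P$ is close to $h$. A statistic with bias $\eps$ and second moment $\eps^{2-\alpha}$ thus gives, up to logarithmic factors,
\[
\omega(1)=1,\qquad |\omega|\le\eps\ \text{ on }J,\qquad |\omega|\le\eps^{1-\alpha/2}e^{dQ}\ \text{ on }\C .
\]
The function $L^{-1}\log|\omega/\eps|$ is subharmonic, which motivates the next definition.

\begin{definition}
For $A,c\ge0$, a subharmonic function $v$ on $\C$ is \emph{$(A,c)$-admissible} if $v\le0$ on $J$ and $v\le A+cQ$ on $\C$. Let
\[
c_\beta(\alpha)=\inf\{c\ge0:\ \text{some $(\alpha/2,c)$-admissible $v$ has }v(1)\ge1\}.
\]
\end{definition}

The algorithm $\CH$ reverses this reasoning. It builds $\omega$ from a nearly optimal $v$ and integrates to get $P$. It estimates $P$ by the harmonic-series statistic of \citet{AS} plus a correction. The correction has small enough variance to be evaluated in only a $1/d$ fraction of contexts. Appendix~\ref{app:ch} gives the formal definition. Let
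\[
n_\alpha=\big\lceil KM\eps^{-\alpha}\log(M/\delta)\big\rceil,
\]
where $K$ is any fixed constant above a threshold depending only on $\beta$.

\begin{theorem}\label{thm:ch}
Fix $\beta$. For all sufficiently small $\eps$ and all $\alpha\ge2$, the algorithm $\CH$ succeeds with $n_\alpha$ contexts and
\[
d\le c_\beta(\alpha)L+O_\beta(\log L).
\]
It reads $O_\beta(1)$ comparisons per context in expectation.
\end{theorem}

We next describe the constant. Let $I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$, and note that $\alpha_*=\frac2g\log\frac2a$.

\begin{proposition}\label{prop:c}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The function $c_\beta$ is finite and convex on $[1,\infty)$. It decreases strictly on $[1,\alpha_*]$ and equals $1/g$ on $[\alpha_*,\infty)$.
\item For $\alpha\ge2$, let $\rho$ be the largest number in $(0,1]$ with $I(\rho)\le\alpha g\rho/2$. Then
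\[
\frac1{g\rho}\le c_\beta(\alpha)\le\frac2{g\rho}.
\]
For $\alpha\ge3$ the factor $2$ improves to $(1-2/\alpha^2)^{-1}$.
\item $\displaystyle c_\beta(2)\le\frac1{g\tanh g}\le\frac9{32}\cdot\frac1{\log(1+e^{-\beta})}$.
\end{enumerate}
\end{proposition}

Since $\rho\asymp\min\{1,\alpha g\}$, part (b) gives $c_\beta(\alpha)\asymp e^{\beta/2}+e^\beta/\alpha$ for $\beta\ge1$. By (c), $\CH$ lowers the upper constant in \eqref{eq:old} by a factor of more than $3.5$ for every $\beta$. It does so with the same order of contexts and of expected comparisons as the Russian Roulette algorithm of \citet{AS}.

\subsection{Lower Bounds on Repeated Comparisons and Contexts}

\begin{theorem}\label{thm:exact}
For all $\beta$, $\eps$, $\delta$ and $M$ as above,
\[
D\Big(\frac\eps{1-\eta}\Big)\le d^\star(\eps,\delta)\le D(\eps).
\]
In particular, $d^\star(\eps,\delta)=D(\eps)$ for two models. If $\eta\le1/2$ and $\eps\to0$, then
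\[
d^\star(\eps,\delta)=\frac{L-\log L}{g}+O_\beta(1).
\]
If $\eta\max\{1,\beta\eps\}\le1/2$, then $d^\star(\eps,\delta)\asymp1+\psi(\beta\eps)/g$ with absolute constants.
\end{theorem}

For two models, the lower bound is the moment-matching argument of \citet{AS}, adjusted to cover $E_d=\eps$. Additional models could reveal information about the hard pair. We prevent this by letting them copy a random member of that pair in most contexts, and separating them in the remaining $\eta$ fraction. This lower bound also holds when the $d$ comparisons in a context may involve different, adaptively chosen pairs.

\begin{theorem}\label{thm:frontier}
Fix $\beta$, $\delta$ and $K$. As $\eps\to0$, uniformly over $\alpha\ge2$ and over $M$ with $\eta\le1/2$,
\[
d^\star(\eps,\delta;n_\alpha)=c_\beta(\alpha)\log\frac1\eps+O\Big(\log\log\frac1\eps\Big).
\]
Moreover, every sufficient pair has $n=\Omega(M\eps^{-2})$, so no exponent below $2$ is possible.
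\end{theorem}

Exact moment matching cannot give this bound, since it is impossible once $d\ge D(\eps)$. We instead use duality to find two populations whose win counts are close in $\chi^2$ divergence. If no such populations exist, there is a statistic with small bias and variance, and it yields an admissible function.

At the minimum budget, we can count contexts up to a constant factor.

\begin{theorem}\label{thm:price}
Fix $\beta$, $\delta$, $M$ and $\theta\in(0,1)$. Let $\eps$ be sufficiently small, let $d=D(\eps)$, and suppose that $(1+\theta)E_d\le\eps\le(1-\theta)E_{d-2}$. Then $d^\star(\eps,\delta)=d$, and the least $n$ for which $(n,d)$ is sufficient is
\[
\Theta\big((2\coth(\beta/2))^{2d}\big)=\Theta\big((\eps L)^{-\alpha_*}\big).
\]
The algorithm $\BA$ attains this order.
\end{theorem}

Since $E_{d-2}/E_d\to e^{2g}$, for small $\theta$ the hypothesis excludes only short windows around the jumps of $D$.

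\section{Numerical Comparison}

The table evaluates the formulas above. Its three middle columns are coefficients of $\log(1/\eps)$ in the repetition budget.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$\beta$ & Upper bound in \eqref{eq:old} & $c_\beta(2)$ is at most & $1/g$ & $\alpha_*$\\
\midrule
1 & 3.19 & 0.81 & 0.71 & 2.08\\
4 & 55.1 & 13.9 & 3.67 & 5.36\\
8 & 2981 & 746 & 27.3 & 37.9\\
\bottomrule
\end{tabular}
\end{center}

At $\beta=1$ the minimum budget costs little in contexts. There $U_3<7.1\cdot10^{-4}$, so three repetitions resolve every gap above that value. At $\beta=8$ the minimum budget needs far too many contexts, and $c_\beta(\alpha)$ is the relevant constant.

\appendix

\section{Additional Related Works}

From \citet{AS} we take the model, the use of $E_d$ in a symmetric two-population lower bound, the harmonic-series statistic, and the idea of reading later comparisons only at random. Estimating a functional through an unbiased estimate of its best polynomial approximation is a standard method \citep{CL}. \citet{WY} use Chebyshev polynomials for support size estimation, and their sample complexity has the same form as our term $e^\beta L/\alpha\approx e^\beta L^2/\log n$. \citet{Ali} obtains a sharp exponent for a functional of a Poisson mixture by polynomial approximation.

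The duality between two-point lower bounds and bias--variance optimization goes back to \citet{DL}. \citet{PSW} and \citet{PW} develop it and evaluate the resulting programs by complex analysis. Lemma~\ref{lem:dual} is an instance of this duality. The correspondence between weighted polynomials and subharmonic functions is classical \citep{ST}, as is the H\"ormander--Bombieri construction used in Lemma~\ref{lem:poly}.

In panel data, \citet{DDL} and \citet{BDPW} use polynomial approximation to reduce the bias of average effects, at a rate that can be exponential in the number of periods. \citet{ZA} and \citet{Lin} study the trade-off between questions and answers per question for threshold functionals of binomial mixtures, where the rates are polynomial and are determined up to constants.

\section{General Lemmas}

Unless stated otherwise, $C$ and $O(\cdot)$ may depend on $\beta$. Define $G(z)\ge0$ by $|z-a|+|z+a|=2a\cosh G(z)$. This is the Green function of $J$. It is continuous and subharmonic on $\C$, harmonic off $J$, and zero on $J$. Also $G(1)=g$, and $G(z)^2\le2\operatorname{dist}(z,J)/a$ by the triangle inequality.

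For $z\in\C$ put $p_z=(1+z)/2$ and $q_z=(1-z)/2$. For $y\in(-1,1)$, direct expansion gives
\begin{equation}\label{eq:id}
1+\frac{|z-y|^2}{1-y^2}=\frac{|p_z|^2}{p_y}+\frac{|q_z|^2}{q_y}.
\end{equation}

\begin{lemma}\label{lem:Q}
The function $Q$ is Lipschitz and is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. It satisfies $Q(\lambda z)\le Q(z)$ for $\lambda\in[0,1]$, and
\begin{gather}
\max\{1,|z|\}\le e^{Q(z)}\le1+|z|,\qquad \max\{|p_z|,|q_z|\}\le\sqrt{\sigma(\beta)}\,e^{Q(z)},\label{eq:Q1}\\
\log(a\cosh G)\le Q\le\overline Q(G),\qquad\text{where }\ \overline Q(\tau)=\tfrac12\log(1+a^2\sinh^2\tau).\label{eq:Q2}
\end{gather}
\end{lemma}

\begin{proof}
The function $Q$ is a minimum of functions with uniformly bounded gradients, and its symmetries are clear. Replacing $(z,y)$ by $(\lambda z,\lambda y)$ does not increase \eqref{eq:id}. By Cauchy--Schwarz, the infimum of \eqref{eq:id} over $y\in(-1,1)$ is $(|p_z|+|q_z|)^2$. Hence $e^{Q(z)}\ge(|z+1|+|z-1|)/2$. This gives the first lower bound. It also gives the lower bound in \eqref{eq:Q2}, because $b\mapsto|z+b|+|z-b|$ is even and convex. The rest of \eqref{eq:Q1} follows from the choice $y=0$ and from $p_y,q_y\le\sigma(\beta)$ on $J$. Finally, for $|y|<a$,
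\[
\frac{|z-y|^2}{1-y^2}\le a^2\,\frac{|z/a-y/a|^2}{1-(y/a)^2}.
\]
By the infimum just computed, the right side has infimum $a^2(\cosh^2G(z)-1)$.
\end{proof}

\begin{lemma}\label{lem:growth}
For a real polynomial $P$ of degree at most $d$, let $[P]_d=\sup_{z\in\C}|P(z)|e^{-dQ(z)}$. Then
\[
[P]_d\le\|P\|_d\le\sqrt{d+1}\,[P]_d .
\]
\end{lemma}

\begin{proof}
For each $y\in J$, Cauchy--Schwarz gives
\[
|P(z)|^2\le\|P\|_d^2\sum_w\frac{|B_{d,w}(z)|^2}{B_{d,w}(y)}=\|P\|_d^2\Big(\frac{|p_z|^2}{p_y}+\frac{|q_z|^2}{q_y}\Big)^d .
\]
Minimizing over $y$ proves the first inequality.

For the second, fix $y\in J$ and let $H(p,q)=\sum_wf_P(w)\binom dwp^wq^{d-w}$. The bound
\[
|H(p,q)|^2\le[P]_d^2\,\big(|p|^2/p_y+|q|^2/q_y\big)^d
\]
holds when $p+q=1$, and hence on $\C^2$ by homogeneity and continuity. Let $(\xi_1,\xi_2)$ be uniform on the unit sphere of $\C^2$. The monomials $\xi_1^w\xi_2^{d-w}$ are orthogonal, with second moments $1/((d+1)\binom dw)$. Therefore
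\[
\frac1{d+1}\sum_wf_P(w)^2B_{d,w}(y)=\E\big|H(\sqrt{p_y}\,\xi_1,\sqrt{q_y}\,\xi_2)\big|^2\le[P]_d^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:max}
If $v$ is $(A,c)$-admissible, $\tau>0$ and $G(z)\le\tau$, then $v(z)\le G(z)\,(A+c\,\overline Q(\tau))/\tau$. In particular, $v\le cG$ on $\C$.
\end{lemma}

\begin{proof}
The inequality holds on $J$, and on $\{G=\tau\}$ by \eqref{eq:Q2}. The maximum principle gives it in between. For the last claim, let $\tau\to\infty$ and use $\overline Q(\tau)\le\tau$.
\end{proof}

We also use Markov's inequality: $\|P'\|_J\le(\deg P)^2\|P\|_J/a$ for every polynomial $P$.

\section{Best-Approximation Algorithm}

\subsection{Proof of Proposition~\ref{prop:ba}}

In a record for $\{m,m'\}$, let $W$ count the wins of $m$. The mean of $f_{P^*}(W)$ is within $E_d$ of $\bar u(m)-\bar u(m')$. It therefore has the correct sign and absolute value at least $\eps-E_d>0$. By a Chernoff bound, with probability at least $1-\delta/2$ every pair has at least $n/M^2$ records. Given the sampled pairs, Hoeffding's inequality then shows that all empirical signs are correct with probability at least $1-\delta/2$. The pairwise decisions then form the true ranking. \qed

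\subsection{Proof of Proposition~\ref{prop:E}}

\paragraph{Part (a).} Put $x=a\cos\phi$ and $\zeta=e^{i\phi}$. From $\frac{1+x}{1-x}=\big|\frac{1+e^{-g}\zeta}{1-e^{-g}\zeta}\big|^2$ we get the Chebyshev expansion also used by \citet{AS}:
\begin{equation}\label{eq:cheb}
h(x)=\frac4\beta\sum_{k\text{ odd}}\frac{e^{-gk}}k\cos k\phi,\qquad\text{where }\ \frac{e^{-gk}}k=\int_g^\infty e^{-\tau k}\dd\tau .
\end{equation}
Let $b_\tau=(\zeta^2-e^{-2\tau})/(1-e^{-2\tau}\zeta^2)$, which has modulus one. Such factors come from the classical best approximation of a simple pole \citep{Ach}. Expanding a geometric series,
\[
\frac{e^{-\tau d}}{2\sinh2\tau}\,\zeta^db_\tau=-\frac{e^{-\tau(d+2)}}{2\sinh2\tau}\,\zeta^d+\sum_{k>d,\ k\text{ odd}}e^{-\tau k}\zeta^k .
\]
Hence some odd polynomial $P$ of degree at most $d$ satisfies
\begin{equation}\label{eq:err}
h(x)-P(x)=\frac2\beta\int_g^\infty\frac{e^{-\tau d}}{\sinh2\tau}\Real(\zeta^db_\tau)\dd\tau .
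\end{equation}
This proves $E_d\le U_d$.

As $\phi$ runs over $[0,\pi]$, the argument of $\zeta^db_g$ increases from $0$ to $(d+2)\pi$. So $\zeta^db_g$ equals $1$ and $-1$ alternately at $d+3$ points. Moreover,
\[
b_\tau=\frac{b_g+\kappa}{1+\kappa b_g},\qquad\kappa=\frac{\sinh(\tau-g)}{\sinh(\tau+g)}\le\frac{\tau-g}{2g}.
\]
Thus $b_\tau/b_g=e^{-2i\arg(1+\kappa b_g)}$. Since $|\sin\arg(1+\kappa b_g)|\le\kappa$, its real part is at least $1-2\kappa^2$. Under the probability density proportional to $e^{-\tau d}/\sinh2\tau$ on $[g,\infty)$, the variable $\tau-g$ is stochastically dominated by an exponential variable of rate $d$, because $1/\sinh2\tau$ decreases. The mean of $2\kappa^2$ is therefore at most $(gd)^{-2}$.

If $gd>1$, it follows that \eqref{eq:err} alternates in sign at the $d+3$ points, with absolute value at least $(1-(gd)^{-2})U_d$. A polynomial with smaller uniform error would differ from $P$ by a polynomial with $d+2$ sign changes, which is impossible in degree $d$. If $gd\le1$, the lower bound is trivial.

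\paragraph{Part (b).} For fixed $\beta$ and odd $d\to\infty$, part (a) gives
\begin{equation}\label{eq:asym}
E_d=(1+o(1))\,\frac{2e^{-gd}}{\beta d\sinh2g}.
\end{equation}
So $E_d<\eps$ is equivalent to $gd+\log d>L+\log\frac2{\beta\sinh2g}+o(1)$. Near the threshold $\log d=\log(L/g)+o(1)$, and the claim follows.

\paragraph{Part (c).} All constants in this part are absolute. Let $e_d=\beta E_d$, the best error for $\ell(x)=2\artanh x$ on $J$. Since $\psi$ decreases strictly, it suffices to prove
\begin{equation}\label{eq:psi}
\psi(e_d)\asymp gd\qquad\text{for all odd }d.
\end{equation}
By (a), $e_d\le\int_{gd}^\infty e^{-\tau}\tau^{-1}\dd\tau$. If $gd\ge2$, then (a) and $\sinh2\tau\le2\tau e^{2\tau}$ give
\[
e^{-gd}\ge e_d\ge\frac34\int_g^{2g}\frac{e^{-3\tau d}}\tau\dd\tau\ge e^{-7gd},
\]
which proves \eqref{eq:psi} in this range.

Let $\Lambda=\log(1/(gd))$ and fix a large constant $\Lambda_0$. If $gd<2$ and $\Lambda\le\Lambda_0$, then $e_d\le\Lambda_0+1$. Also some odd $d'>d$ has $2\le gd'\le6$, so $e_d\ge e_{d'}\ge e^{-42}$. Again \eqref{eq:psi} holds. For $\Lambda>\Lambda_0$ it follows from
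\begin{equation}\label{eq:large}
e_d=Y+O(1),\qquad Y=\Lambda-\tfrac12\log\Lambda,
\end{equation}
which we now prove. In this range $a\ge1/2$.

Write $\xi=d^2(1-x)$. The endpoint $x=a$ corresponds to $\xi_0\asymp e^{-2\Lambda}$. Let $a_0=1/\cosh(1/d)$. Part (a), with $1/d$ in place of $g$, gives an odd $P_1$ of degree at most $d$ with $|\ell(a_0x)-P_1(x)|\le1$ on $[-1,1]$. Since $1-a_0x\asymp d^{-2}+1-x$,
\begin{equation}\label{eq:P1}
\ell(x)-P_1(x)=\log^+(1/\xi)+O(1),\qquad 0\le x<1 .
\end{equation}

\emph{Lower bound.} Let $P$ attain $e_d$. By \eqref{eq:P1}, $\|P-P_1\|_J=O(\Lambda)$. By Markov's inequality, $P-P_1$ changes by $O(1)$ between $\xi=\xi_0$ and $\xi=1/\Lambda$. Between these points $\ell-P_1$ changes by $2Y+O(1)$. Hence $2e_d\ge2Y-O(1)$.

\emph{Upper bound.} Let $T_d$ be the Chebyshev polynomial, put $\vartheta=(\log Y)/Y$, and take
\[
P(x)=P_1(x)+Y\,T_d\big((1+\vartheta/d^2)x\big).
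\]
By oddness we may assume $x\in[0,a]$. The argument of $T_d$ is $1-\xi'/d^2$, where $\xi'=\xi-\vartheta+\xi\vartheta/d^2$. Up to $O(1)$, the error $\ell-P$ equals
\[
\mathcal E=\log^+(1/\xi)-Y\,T_d(1-\xi'/d^2).
\]
Since $0\le T_d^{(k)}(1)\le d^{2k}/(2k-1)!!$, we have $|T_d(1-\xi'/d^2)-1+\xi'|\le(\xi')^2/4$ for $|\xi'|\le1$. There are three cases.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $\xi\ge1$, the argument of $T_d$ lies in $[0,1]$, so $|\mathcal E|\le Y$.
\item If $\vartheta\le\xi\le1$, then $\xi'\in[0,1]$ and the value of $T_d$ lies in $[-1/4,1]$. So $-Y\le\mathcal E\le\log Y+Y/4\le Y$.
\item If $\xi_0\le\xi\le\vartheta$, then $Y\vartheta^2=O(1)$ gives $\mathcal E=-Y+[Y\xi-\log(Y\xi)]+O(1)$. The bracket is positive and convex in $\xi$, and is at most $2Y+O(1)$ at both endpoints.
\end{itemize}
In every case $|\mathcal E|\le Y+O(1)$, which proves \eqref{eq:large}. \qed

\section{Corrected Harmonic Algorithm}\label{app:ch}

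\subsection{Proof of Proposition~\ref{prop:c}}

\paragraph{Part (a).} By \eqref{eq:Q1}, the function $\log(|p_z|/\sigma(\beta))/\log(1/\sigma(\beta))$ shows that $c_\beta(1)\le1/\log(1/\sigma(\beta))$. Clearly $c_\beta$ is nonincreasing. Taking convex combinations of admissible functions shows that it is convex. Lemma~\ref{lem:max} at $z=1$ gives
\begin{equation}\label{eq:clow}
g\,c_\beta(\alpha)\ge\frac{\tau-\alpha g/2}{\overline Q(\tau)}\qquad\text{for all }\tau\ge g .
\end{equation}
As $\tau\to\infty$, $\overline Q(\tau)=\tau-\alpha_*g/2+o(1)$. Hence $c_\beta(\alpha)\ge1/g$, with strict inequality if $\alpha<\alpha_*$. By \eqref{eq:Q2}, $G\le\log(2/a)+Q$, so $v=G/g$ shows that $c_\beta(\alpha_*)\le1/g$. Convexity now gives strict decrease on $[1,\alpha_*]$. It also shows that $c_\beta$ is Lipschitz on $[3/2,\infty)$, which we use later.

\paragraph{Parts (b) and (c).} We use the standard formulas
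\[
I(s)=\sup_{\tau\ge0}(s\tau-\log\cosh\tau)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)},\qquad 0\le s\le1,
\]
where for $s<1$ the supremum is attained at $\tanh\tau=s$. The series gives $I(\lambda s)\le\lambda^2I(s)$ for $\lambda\in[0,1]$, and $I(s)\le s^2\log2$.

If $\rho=1$, the lower bound in (b) follows from (a). Otherwise $I(\rho)=\alpha g\rho/2$, and $\tau=\artanh\rho$ satisfies $\log\cosh\tau=\rho(\tau-\alpha g/2)$. In particular $\tau>g$. Since $\overline Q(\tau)\le\log\cosh\tau$, \eqref{eq:clow} gives $g\,c_\beta(\alpha)\ge1/\rho$.

For the upper bounds, \eqref{eq:Q2} gives $sG-Q\le I(s)+\log\cosh g$. Taking $v=G/g$ shows that $c_\beta(\alpha)\le1/(gs)$ whenever
\begin{equation}\label{eq:feas}
I(s)+\log\cosh g\le\alpha gs/2 .
\end{equation}
For $\alpha=2$ and $s=\tanh g$ this is an equality, which proves the first inequality in (c). For the second, put $y=e^{-\beta/2}$. Then $g=2\artanh y$ and
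\[
\frac{g\tanh g}{\log(1+y^2)}=\frac{4y\artanh y}{(1+y^2)\log(1+y^2)}\ge\frac{4(y^2+y^4/3)}{y^2+y^4/2}\ge\frac{32}9 .
\]

It remains to show $c_\beta(\alpha)\le1/(gs)$ for $s=\lambda\rho$, where $\lambda=1/2$, or $\lambda=1-2/\alpha^2$ and $\alpha\ge3$. By (c) we may assume $s>\tanh g$, and we verify \eqref{eq:feas}. For $\lambda=1/2$, comparing power series gives
\[
\log\cosh g\le-\tfrac12\log(1-\rho^2/4)\le I(\rho)/4 .
\]
So the left side of \eqref{eq:feas} is at most $I(\rho)/2\le\alpha gs/2$.

For the other value, note that $y\mapsto\alpha ys/2-\log\cosh y$ increases on $[0,g]$. It therefore suffices to check \eqref{eq:feas} with $g$ replaced by $g_0=2I(\rho)/(\alpha\rho)\le g$. Since $\lambda\ge7/9>\log2$,
\[
I(\lambda\rho)+\log\cosh g_0\le\lambda^2I(\rho)+\frac{g_0^2}2\le\Big(\lambda^2+\frac{2\log2}{\alpha^2}\Big)I(\rho)\le\lambda I(\rho)=\frac{\alpha g_0s}2 .
\]
This completes the proof. \qed

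\subsection{From Admissible Functions to Polynomials}

We use the one-variable case of \citet[Theorem 4.4.2]{Hor}. If $\varphi$ is subharmonic on $\C$ and $\int|\gamma|^2e^{-\varphi}<\infty$, then $\partial u/\partial\bar z=\gamma$ has a solution with
\[
\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\varphi},
\]
where the integrals are with respect to area.

\begin{lemma}\label{lem:poly}
Let $k\ge1$ be an integer, and let $v$ be $(A,k)$-admissible with $v(1)\ge s$. There is an even real polynomial $\omega$ of degree at most $k+4$ with
\[
\omega(\pm1)=1,\qquad\|\omega\|_J\le Ck^5e^{-s},\qquad[\omega]_{k+4}\le Ck^5e^{A-s}.
\]
\end{lemma}

\begin{proof}
The function $v^+=\max\{v,0\}$ is also admissible, so $0\le v^+\le kG$ by Lemma~\ref{lem:max}. Let $V$ be its convolution with a standard radial mollifier of radius $k^{-2}$. Then $V$ is smooth and subharmonic, $V(1)\ge s$, and $|\nabla V|\le Ck^3$ on $|z-1|\le1$. Hence $V\ge s-C$ on the disc $|z-1|\le k^{-3}$. Since $Q$ is Lipschitz and $G^2\le C\operatorname{dist}(\cdot,J)$,
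\begin{equation}\label{eq:V}
\max_{|\zeta-z|\le k^{-2}}V(\zeta)\le
\begin{cases}C,&z\in J,\\ A+kQ(z)+C,&z\in\C.\end{cases}
\end{equation}

Take a smooth $\chi:\C\to[0,1]$ supported in that disc, equal to $1$ on the concentric disc of half the radius, with $|\nabla\chi|\le Ck^3$. Apply H\"ormander's theorem with $\gamma=\partial\chi/\partial\bar z$ and $\varphi=2V+2\log|z-1|$. Here $\int|\gamma|^2e^{-\varphi}\le Ck^6e^{-2s}$. The solution $u$ is holomorphic near $1$, where $e^{-\varphi}$ is not integrable, so $u(1)=0$. Thus $F=\chi-u$ is entire, $F(1)=1$, and
\[
\int|F|^2e^{-2V}(1+|z|^2)^{-3}\le Ck^6e^{-2s}.
\]
The mean value inequality for $|F|^2$ on discs of radius $k^{-2}$, with \eqref{eq:V} and \eqref{eq:Q1}, gives
\[
\|F\|_J\le Ck^5e^{-s},\qquad|F(z)|\le Ck^5e^{A-s}e^{(k+3)Q(z)}.
\]
By Liouville's theorem, $F$ is a polynomial of degree at most $k+3$. Obtain $\omega$ by taking real parts of the coefficients of $p_zF(z)+q_zF(-z)$. The symmetries of $Q$ and \eqref{eq:Q1} give the stated bounds.
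\end{proof}

\subsection{Formal Definition of $\CH$}

For $\alpha>\alpha_*$ we run the algorithm for $\alpha_*$ and discard the extra contexts. So let $2\le\alpha\le\alpha_*$.

\paragraph{Estimator.} Set
\[
s=L+6\log L,\qquad A=\frac{\alpha L}2-2\log L,\qquad k=\big\lfloor s\,c_\beta(2A/s)\big\rfloor+1,\qquad d=k+3 .
\]
By the definition of $c_\beta$ and scaling by $s$, some $(A,k)$-admissible $v$ has $v(1)\ge s$. Take $\omega$ from Lemma~\ref{lem:poly} and define the following polynomials of degree at most $d$:
\[
P(z)=\frac2\beta\int_0^z\frac{1-\omega(\zeta)}{1-\zeta^2}\dd\zeta,\qquad P_0(z)=\frac1\beta\sum_{j=1}^d\frac{p_z^j-q_z^j}j,\qquad R=P-P_0 .
\]
Fix a reference model $m_0$, and let $\cC$ be uniform on the pairs $\{m,m_0\}$. In a record, let $T\le d$ be the length of the initial run of equal outcomes. Let $Z_0=\pm\beta^{-1}\sum_{j\le T}1/j$, with the plus sign if $m$ wins the first comparison. Draw $\xi\sim\operatorname{Bernoulli}(1/d)$ independently and output
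\[
Z=Z_0+d\,\xi f_R(W).
\]
The win count $W$ of $m$ is needed only when $\xi=1$.

\paragraph{Aggregation.} For each $m\ne m_0$, give a record the value $(M-1)Z$ if its pair is $\{m,m_0\}$, and $0$ otherwise. Split the records into $b=\lceil8\log(M/\delta)\rceil$ equal blocks, discarding any remainder. The score of $m$ is a median of its block means, and the score of $m_0$ is $0$. Sort the models by score.

\subsection{Proof of Theorem~\ref{thm:ch}}

We have $2A/s=\alpha-O(L^{-1}\log L)$. The Lipschitz property of $c_\beta$ gives $d=c_\beta(\alpha)L+O(\log L)$, and in particular $d\asymp L$.

\emph{Bias.} Given the margin $x$, the first $j$ comparisons are all wins with probability $p_x^j$ and all losses with probability $q_x^j$. So $\E[Z_0\mid x]=P_0(x)$ and $\E[Z\mid x]=P(x)$. For $x\in J$,
\[
|h(x)-P(x)|=\frac2\beta\Big|\int_0^x\frac{\omega(y)}{1-y^2}\dd y\Big|\le\|\omega\|_J\,|h(x)|=O(\eps/L).
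\]
This is at most $\eps/8$ for small $\eps$.

\emph{Second moment.} Let $\omega_0=p_z^{d+1}+q_z^{d+1}$. Summing two geometric series gives $P_0'=\frac2\beta\frac{1-\omega_0}{1-z^2}$, so $R'=\frac2\beta\frac{\omega_0-\omega}{1-z^2}$. By \eqref{eq:Q1} and Lemma~\ref{lem:poly},
\[
X:=[\omega_0-\omega]_{d+1}\le2\sigma(\beta)^{(d+1)/2}+Ck^5e^{A-s}=O(L^{-3}\eps^{1-\alpha/2}).
\]
Outside the discs of radius $1/d$ about $\pm1$ we have $|1-z^2|\ge e^{2Q(z)}/(Cd)$, and therefore $|R'|\le CdXe^{(d-1)Q}$. The maximum modulus principle and the Lipschitz property of $Q$ extend this bound to the two discs. Integrating along the segment from $0$ to $z$, and using $Q(\lambda z)\le Q(z)$ and $|z|\le e^{Q(z)}$, gives $[R]_d\le CdX$. Lemma~\ref{lem:growth} now yields
\[
\E[(d\,\xi f_R(W))^2\mid x]\le d\|R\|_d^2\le Cd^4X^2=O(L^{-2}\eps^{2-\alpha}).
\]
Also $\PP(T\ge j\mid x)\le2\sigma(\beta)^j$ and $|Z_0|\le T/\beta$. Hence $\E[Z^2\mid x]\le C\eps^{2-\alpha}$. The number of comparisons read is at most $T+1+d\xi$, which has mean $O(1)$.

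\emph{Ranking.} The values assigned for model $m$ are independent across records. Their mean is within $\eps/8$ of $\bar u(m)-\bar u(m_0)$, and their second moment is at most $CM\eps^{2-\alpha}$. For large enough $K$, Chebyshev's inequality shows that each block mean is within $\eps/8$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median except with probability $e^{-b/8}\le\delta/M$. So with probability at least $1-\delta$ every score has error at most $\eps/4$, and the ranking is correct. \qed

\section{Lower Bounds}

\subsection{Hard Populations}

\begin{lemma}\label{lem:test}
Let $\mu_\pm$ be probability measures on $J$ with $\int h\dd\mu_\pm=\pm\gamma$ and $(1-\eta)\gamma\ge\eps$. Let $\pi_\pm(w)=\int B_{d,w}\dd\mu_\pm$. If $(n,d)$ is sufficient, then
\[
n\,\chi^2(\pi_+\|\pi_-)\ge M(1-2\delta)^2/2 .
\]
\end{lemma}

\begin{proof}
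Mixing both measures with the same point mass at $0$ does not increase $\chi^2$, so assume $(1-\eta)\gamma=\eps$. By Carath\'eodory's theorem we may also assume finite supports, keeping $\pi_\pm$ and $\gamma$ unchanged. Let $\cC$ be the sampling distribution of a successful algorithm. Label the models so that $m_1$ and $m_2$ are the two least likely to be sampled. A sampled pair then meets $\{m_1,m_2\}$ with probability at most $4/M$.

There is one task, and a user's type is drawn as follows.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item With probability $1-\eta$, draw $x\sim\mu_\pm$ and give $m_1$ and $m_2$ utilities $(1+h(x))/2$ and $(1-h(x))/2$. A fair coin decides whether all other models copy $m_1$ or all copy $m_2$.
\item With probability $\eta$, give $m_1$ and $m_2$ utility $0$, and give $m_j$ utility $(j-1)/(M-1)$ for $j\ge3$.
\end{itemize}
After subtracting $(1-\eta)/2$, the average utilities are $\pm\eps/2$ for $m_1$, $\mp\eps/2$ for $m_2$, and $(j-1)\eps$ for $m_j$ with $j\ge3$. Both populations have $\Delta=\eps$, and they order $m_1$ and $m_2$ differently.

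First delete the user names from the data. For a pair avoiding $\{m_1,m_2\}$, the law of the win count does not depend on the sign. For any other pair it is a mixture, with fixed weights, of $\pi_\pm$ or its reflection and a law that does not depend on the sign. Given the win count, the order of the outcomes is uniform. By convexity, the Kullback--Leibler divergence between the two anonymous datasets is at most $(4n/M)\chi^2(\pi_+\|\pi_-)$.

We now account for names. Add types of probability zero so that both populations have equally many types. Split each type evenly among $N$ users, and name all users by a uniformly random bijection with a fixed set. Every naming is a valid instance. Except with probability $n^2/N$, no user is sampled twice. On that event the observed names form a uniform sequence of distinct names, independent of the other data. Running the algorithm on anonymous data with such invented names therefore identifies the sign with error at most $\delta+n^2/N$. Letting $N\to\infty$, the anonymous datasets have total variation distance at least $1-2\delta$. Pinsker's inequality completes the proof.
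\end{proof}

For $\lambda\ge0$ and a continuous real function $\phi$ on $J$, define
\[
N_{d,\lambda}(\phi)=\inf_{\deg P\le d}\big\{\|\phi-P\|_J+\lambda\|P\|_d\big\}.
\]

\begin{lemma}\label{lem:dual}
There are probability measures $\mu_\pm$ on $J$ such that $\int h\dd\mu_\pm=\pm N_{d,\lambda}(h)$ and
\[
\Big|\int P\dd(\mu_+-\mu_-)\Big|\le2\lambda\|P\|_d\qquad\text{whenever }\deg P\le d .
\]
\end{lemma}

\begin{proof}
The map $N_{d,\lambda}$ is a seminorm bounded by $\|\cdot\|_J$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$, of total variation $\|\nu\|\le1$, with $\int h\dd\nu=N_{d,\lambda}(h)$ and $|\int\phi\dd\nu|\le N_{d,\lambda}(\phi)$ for all $\phi$. The seminorm is invariant under $x\mapsto-x$ and $h$ is odd, so we may replace $\nu$ by its odd part. Then $\nu(J)=0$ and $|\nu|$ is even. Let $\mu_\pm$ be $|\nu|\pm\nu$ plus a point mass $1-\|\nu\|$ at $0$. The claims follow, since $N_{d,\lambda}(P)\le\lambda\|P\|_d$.
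\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The upper bound is Proposition~\ref{prop:ba}. If $d<D(\eps/(1-\eta))$, then $(1-\eta)E_d\ge\eps$. Lemma~\ref{lem:dual} with $\lambda=0$ gives measures with $\gamma=E_d$ and $\pi_+=\pi_-$. By Lemma~\ref{lem:test}, no $(n,d)$ is sufficient. The remaining claims follow from Proposition~\ref{prop:E}(b) and (c). For the last one, $y=\beta\eps$ satisfies $y/(1-\eta)\le\min\{2y,y+1\}$, so $\psi(y/(1-\eta))\asymp\psi(y)$. \qed

\medskip
The same populations defeat adaptive choices of pairs. For a user of the first kind, given the copying coin, each comparison has win probability $1/2$, $p_x$ or $q_x$. The probability of any transcript of at most $d$ comparisons is thus a polynomial in $x$ of degree at most $d$, and it has the same mean under $\mu_+$ and $\mu_-$.

\subsection{Proof of Theorem~\ref{thm:frontier}}

Theorem~\ref{thm:ch} gives the upper bound. Let $d=d^\star(\eps,\delta;n_\alpha)$, so that $d=O(L)$, and put $\lambda=\eps^{\alpha/2}/L^2$.

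\emph{Step 1: success forces a good polynomial.} Let $y_w$ be the point of $J$ nearest to $2w/d-1$, which maximizes $B_{d,w}$ on $J$. Let $\mu_0$ be the average of the point masses at $y_0,\dots,y_d$, and let $\pi_0$ be its law of win counts. Then $\mu_0$ is even, and $\pi_0(w)\ge\max_JB_{d,w}/(d+1)$. Consequently,
\[
\|P\|_d^2\le(d+1)\sum_wf_P(w)^2\pi_0(w).
\]
Take $\mu_\pm$ from Lemma~\ref{lem:dual}. Put $r(w)=\frac12\int B_{d,w}\dd(\mu_+-\mu_-)$ and $X=\sum_wr(w)^2/\pi_0(w)$. Applying that lemma to the polynomial with $f_P=r/\pi_0$ gives $X\le\lambda\sqrt{(d+1)X}$, so $X\le\lambda^2(d+1)$.

The measures $(\mu_\pm+\mu_0)/2$ have $\gamma=N_{d,\lambda}(h)/2$, and their win counts have $\chi^2\le2X$. Since $\log(M/\delta)=O(L)$,
\[
n_\alpha\chi^2/M\le2n_\alpha\lambda^2(d+1)/M=O(L^{-2}).
\]
For small $\eps$, Lemma~\ref{lem:test} therefore forces $(1-\eta)\gamma<\eps$, and so $N_{d,\lambda}(h)<4\eps$. Some $P$ of degree at most $d$ thus satisfies
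\[
\|h-P\|_J\le4\eps,\qquad[P]_d\le\|P\|_d\le4L^2\eps^{1-\alpha/2}.
\]

\emph{Step 2: a good polynomial gives an admissible function.} Let $\omega=1-\frac\beta2(1-z^2)P'$. Then $\omega(1)=1$, and $\omega=\frac\beta2(1-x^2)(h'-P')$ on $J$. Since $a<1$, a Taylor polynomial $S$ of $h$ of degree $O(L)$ has $\|h-S\|_J\le\eps$ and $\|h'-S'\|_J\le\eps$. Markov's inequality for $S-P$ gives $\|\omega\|_J=O(L^2\eps)$.

Cauchy's estimate on circles of radius $1/d$, with the Lipschitz property of $Q$, gives $|P'|\le Cd[P]_de^{dQ}$. Hence, for a constant $C_1\ge1$,
\[
\|\omega\|_J\le C_1L^3\eps,\qquad|\omega|\le C_1L^3\eps^{1-\alpha/2}e^{(d+2)Q}\ \text{ on }\C .
\]
So $v=\log(|\omega|/(C_1L^3\eps))$ is $(\alpha L/2,d+2)$-admissible, with $v(1)=s:=L-\log(C_1L^3)$. Dividing by $s$ gives
\[
d+2\ge s\,c_\beta(\alpha L/s)\ge c_\beta(\alpha)L-O(\log L).
\]
The last step is uniform in $\alpha$, because $c_\beta$ is Lipschitz on $[2,\infty)$ and constant beyond $\alpha_*$.

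\emph{Step 3: exponents below $2$.} Let $\mu_\pm$ put mass $1/2\pm\eps$ at $a$ and the rest at $-a$. Then $\gamma=2\eps$, and $\chi^2(\pi_+\|\pi_-)\le\chi^2(\mu_+\|\mu_-)=O(\eps^2)$ for every number of repetitions. Lemma~\ref{lem:test} gives $n=\Omega(M\eps^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

For small $\eps$ we have $\eta\le\theta/2$, so Theorem~\ref{thm:exact} gives $d^\star(\eps,\delta)=d$. By \eqref{eq:asym}, $e^{gd}\asymp1/(\eps L)$. Hence $(2/a)^{2d}=e^{\alpha_*gd}\asymp(\eps L)^{-\alpha_*}$.

\emph{Lower bound.} Apply Lemma~\ref{lem:dual} with degree $d-1$ and $\lambda=0$. The resulting measures share their first $d-1$ moments and have $\gamma=E_{d-1}=E_{d-2}$. Mix each with weight $\theta/2$ on the point $0$. The mixtures still satisfy $(1-\eta)\gamma\ge\eps$.

The monic polynomial $2(a/2)^dT_d(x/a)$ is bounded by $2(a/2)^d$ on $J$, so the $d$th moments differ by at most $4(a/2)^d$. The leading coefficient of $B_{d,w}$ is $\pm B_{d,w}(0)$. Therefore
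\[
|\pi_+(w)-\pi_-(w)|\le4(a/2)^dB_{d,w}(0),\qquad\pi_-(w)\ge\tfrac\theta2B_{d,w}(0).
\]
Thus $\chi^2\le32(a/2)^{2d}/\theta$, and Lemma~\ref{lem:test} gives $n=\Omega((2/a)^{2d})$.

\emph{Upper bound.} For odd $k\le d$, write $T_k(x/a)=\frac12(2/a)^k\Pi_k(x)$, where $\Pi_k(x)=\prod_{j=1}^k(x-x_j)$ has roots in $J$ that are symmetric about $0$. We have $x-x_j=(1-x_j)p_x-(1+x_j)q_x$. So the coefficient of $B_{k,w}$ in $\Pi_k$ has absolute value
\[
2^k\,\PP(S_k=w)\Big/\binom kw,
\]
where $S_k$ is a sum of independent Bernoulli variables with means $(1-x_j)/2$. This sequence is symmetric under $w\mapsto k-w$, and it is log-concave by Newton's inequalities. Its maximum is therefore at $w=\lfloor k/2\rfloor$. There $2^{-k}\binom kw\asymp k^{-1/2}$. Also $\PP(S_k=w)=O(k^{-1/2})$ by the Berry--Esseen theorem, since $\operatorname{Var}S_k\ge k(1-a^2)/4$.

Hence $\Pi_k$ has an unbiased estimator, based on the first $k$ comparisons, that is bounded by $C$. Taking its conditional expectation given $W$ shows that $|f_{\Pi_k}|\le C$ in degree $d$ as well.

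By \eqref{eq:cheb}, the coefficient of $T_k(x/a)$ in $P^*$ has absolute value at most $4e^{-gk}/(\beta k)+2E_d$. Since $2/a>e^g$, summing and using \eqref{eq:asym} gives
\[
\max_w|f_{P^*}(w)|\le C\sum_{k=1}^d\Big(\frac{e^{-gk}}k+E_d\Big)\Big(\frac2a\Big)^k=O\big(E_d(2/a)^d\big).
\]
Finally $\eps-E_d\ge\theta E_d$, so Proposition~\ref{prop:ba} shows that $O((2/a)^{2d})$ contexts suffice. \qed

\end{document}
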